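# The critical shift of the shift splitting iteration for monotone absolute value equations is √2

Claude

*Autonomous unpublished manuscript*

**Abstract:** The special shift splitting (SS) method of Wu and Li solves the absolute value equation (AVE) $Ax-|x|=b$ by shifting the diagonal blocks of an equivalent two-by-two system by $\alpha I$ and $I$. We replace the second shift by $\beta I$ and determine all pairs $\alpha,\beta>0$ for which the iteration, with the sign matrix evaluated at the current iterate, converges globally on the class of solvable monotone AVEs. The condition is $\beta\ge\sqrt2$, whatever $\alpha$ is. If $\beta\ge\sqrt2$ and $A+A^T-2I$ is positive semidefinite, the iterates converge R-linearly from every initial vector whenever a solution exists. If $\beta<\sqrt2$, then for every $\alpha$ some strongly monotone AVE has an attracting cycle. For the original choice $\beta=1$, we prove global convergence for every $\alpha$ when the symmetric part of $A$ has smallest eigenvalue greater than $6/5$.

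**Keywords:** absolute value equation; shift splitting method; monotonicity; global convergence; periodic orbit

**Mathematics Subject Classification:** 65H10, 65F10, 90C33

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. We study the absolute value equation (AVE)

$$F(x):=Ax-|x|-b=0, \tag{1.1}$$

with $|x|$ taken componentwise. It is equivalent to the linear complementarity problem and also occurs in interval analysis [1, 2]. Write $\mu(A)$ for the smallest eigenvalue of $(A+A^T)/2$. The map $F$ is monotone exactly when $\mu(A)\ge1$ [3, Proposition 2.1]. If $\mu(A)>1$, it is strongly monotone and (1.1) has a unique solution.

Many iterations are available for (1.1). The Douglas–Rachford method [4] converges linearly for solvable problems with $\|A^{-1}\|\le1$. The predictor-corrector method of [3] converges for solvable monotone problems. The generalized Newton method [5] places the sign matrix $D(x)=\operatorname{diag}(\operatorname{sign}(x))$ in its coefficient matrix, which makes its iteration map discontinuous. It converges globally if $\|A^{-1}\|<1/3$ [6] or $\rho(|A^{-1}|)<1/3$ [7], but it can cycle on uniquely solvable problems [8].

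Ke and Ma [9] introduced $y=|x|$ as a second unknown and worked with

$$\bar A(D(x))z=\bar b,\qquad \bar A(D)=\begin{bmatrix}A&-I\\-D&I\end{bmatrix},\quad z=\begin{bmatrix}x\\y\end{bmatrix},\quad \bar b=\begin{bmatrix}b\\0\end{bmatrix}. \tag{1.2}$$

Wu and Li [10] applied the shift splitting (SS) of Bai, Yin and Su [11] to (1.2), using the special shift $\operatorname{diag}(\alpha I,I)$ in place of $\alpha I$. Their convergence analysis bounds the spectral radius of the iteration matrix with $D$ held fixed. Shift splittings of $A$ itself are studied in [12, 13], and splittings with two independent shifts are familiar from linear saddle point problems [14, 15].

This raises a question that, to our knowledge, has not been considered: *how large must the second shift be when the signs are allowed to change?* The fixed-sign analysis gives no hint. If $\mu(A)>1$, then for every shift $\operatorname{diag}(\alpha I,\beta I)$ with $\alpha,\beta>0$, all the iteration matrices are strict contractions in one common norm (Lemma 2.1).

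We show that there is nevertheless a sharp threshold. With $D$ evaluated at the current iterate, the method converges from every initial vector on every solvable monotone AVE if and only if $\beta\ge\sqrt2$. The threshold does not depend on $\alpha$. For $\beta\ge\sqrt2$ the convergence is R-linear, and it requires no line search, strong monotonicity or uniqueness of the solution.

The convergence proof combines a componentwise energy inequality, in the spirit of the control-theoretic analysis of algorithms [16], with the standard estimate for inexact proximal point steps [17]. For the converse we look for orbits generated by a cyclic permutation of coordinates, an idea used for the heavy-ball method in [18].

Section 2 defines the method and contains the proofs. Section 3 gives examples, and Section 4 concludes.

## 2. The two-parameter SS iteration method

Let $\Omega=\operatorname{diag}(\alpha I,\beta I)$ with $\alpha,\beta>0$. The splitting $\bar A=\frac12(\Omega+\bar A)-\frac12(\Omega-\bar A)$ gives the following scheme.

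**The two-parameter SS iteration method:** Choose $x^{(0)},y^{(0)}\in\mathbb R^n$. For $k=0,1,2,\ldots$, put $D_k=D(x^{(k)})$ and solve

$$\begin{bmatrix}\alpha I+A&-I\\-D_k&(\beta+1)I\end{bmatrix}\begin{bmatrix}x^{(k+1)}\\y^{(k+1)}\end{bmatrix}=\begin{bmatrix}\alpha I-A&I\\D_k&(\beta-1)I\end{bmatrix}\begin{bmatrix}x^{(k)}\\y^{(k)}\end{bmatrix}+2\begin{bmatrix}b\\0\end{bmatrix}. \tag{2.1}$$

The case $\beta=\alpha$ is the classical shift, and $\beta=1$ is the special SS method. The point at which $D$ is evaluated is left implicit in [10]. We always use $x^{(k)}$, so that each step is one linear system.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, and

$$\kappa=\frac1{\beta+1},\qquad \theta=\frac{\beta-1}{\beta+1}=1-2\kappa .$$

The step and the two block residuals are

$$d^{(k)}=x^{(k+1)}-x^{(k)},\qquad r^{(k)}=Ax^{(k)}-y^{(k)}-b,\qquad g^{(k)}=|x^{(k)}|-y^{(k)}.$$

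Thus $F(x^{(k)})=r^{(k)}-g^{(k)}$, and (2.1) is equivalent to

$$r^{(k+1)}+r^{(k)}=-\alpha d^{(k)}, \tag{2.2}$$

$$y^{(k+1)}=\theta y^{(k)}+\kappa D_k\big(x^{(k)}+x^{(k+1)}\big). \tag{2.3}$$

Taking the inner product of (2.2) with

$$r^{(k+1)}-r^{(k)}=(A-I)d^{(k)}+\big(d^{(k)}-y^{(k+1)}+y^{(k)}\big) \tag{2.4}$$

gives

$$\frac1\alpha\big(\|r^{(k)}\|^2-\|r^{(k+1)}\|^2\big)\ge(\mu(A)-1)\|d^{(k)}\|^2+(d^{(k)})^T\big(d^{(k)}-y^{(k+1)}+y^{(k)}\big). \tag{2.5}$$

The convergence theorem rests on five lemmas. The first is the usual shift splitting estimate (cf. [11]).

**Lemma 2.1.** *Let $\mu(A)\ge1$ and let $D$ be diagonal with entries in $[-1,1]$. Then $\Omega+\bar A(D)$ is nonsingular. If $\mu(A)>1$, then*

$$M(D)=(\Omega+\bar A(D))^{-1}(\Omega-\bar A(D))$$

*is a strict contraction in the norm $\|z\|_\Omega=(z^T\Omega z)^{1/2}$.*

*Proof.* Since $\|I+D\|\le2$,

$$z^T\bar A(D)z\ge(\mu(A)-1)\|x\|^2+(\|x\|-\|y\|)^2 .$$

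This proves nonsingularity. If $z'=M(D)z$, then $\Omega(z'-z)=-\bar A(D)(z'+z)$, so

$$\|z'\|_\Omega^2-\|z\|_\Omega^2=-(z'+z)^T\bar A(D)(z'+z).$$

For $\mu(A)>1$ this is negative unless $z'+z=0$. In that case also $z'-z=0$, and hence $z=0$. □

The next lemma controls the last term of (2.5), one component at a time. It is the source of the constant $\sqrt2$.

**Lemma 2.2.** *Let $\beta\ge\sqrt2$. There are an affine function $w:[-1,1]\to(0,1]$ and constants $C_0,C_1>0$, depending only on $\beta$, with the following property. Let $x,x',y\in\mathbb R$, $s=\operatorname{sign}(x)$, $s'=\operatorname{sign}(x')$ and $y'=\theta y+\kappa s(x+x')$. Put*

$$d=x'-x,\qquad g=|x|-y,\qquad \varepsilon=\max\{0,-\theta y-\kappa|x|\},$$

*and define $g',\varepsilon'$ in the same way from $x',y'$. Let*

$$Q=\beta d(d-y'+y)+w(s)g^2-w(s')g'^2+10\varepsilon|d|,$$

$$E=|g'-g|+|d-y'+y|+|\beta d-2g|.$$

*Then $\varepsilon'\le\theta\varepsilon$, and*

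$$Q\ge0,\qquad E\le C_0(g'-g)+C_1\sqrt Q. \tag{2.6}$$

*Proof.* Here $0<\theta<1$, and the first assertion follows from

$$\theta y'+\kappa|x'|=\theta(\theta y+\kappa|x|)+\kappa(\theta sx'+|x'|)\ge\theta(\theta y+\kappa|x|).$$

It suffices to prove (2.6) for all $s,s'\in\{-1,1\}$ satisfying $sx=|x|$ and $s'x'=|x'|$. To see this, fix $x,x',y$. If $x'=0$, both values of $s'$ are admissible, $Q$ is affine in $s'$, and $E$ and $g'$ do not depend on $s'$. If $x=0$, both values of $s$ are admissible and $y',g'$ are affine in $s$. Hence $Q$ is concave in $s$ and $E-C_0(g'-g)$ is convex in $s$. In both situations (2.6) passes to the sign zero by averaging.

Put $h=sx'-y'$ and $L=\beta d(d-y'+y)$. The definition of $y'$ gives

$$g+h=\beta(y'-y),\qquad h-g=sd-(y'-y),\qquad h=\theta g+(1-\kappa)sd. \tag{2.7}$$

Also $0\le g'-h\le2|d|$. It follows that

$$E\le C_0(|g|+|d|),\qquad C_0=\beta+5. \tag{2.8}$$

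For $s=1$, (2.7) yields

$$L+g^2=h^2+\beta(h-g)^2. \tag{2.9}$$

For $s=-1$, it yields $L=(\beta+1-\kappa)d^2-2(1-\kappa)gd$. Completing the square gives

$$L+\theta g^2=\frac{h^2}{\theta}+\frac{\beta(\beta^2-2)}{\beta^2-1}\,d^2. \tag{2.10}$$

Let

$$m_0=\Big(1-\frac4\beta\Big)^2+\frac{4(\beta-1)^2}{\beta^3},\qquad m=\max\{1,m_0\}.$$

With $t=\beta-1>0$ we have

$$\beta^3(\beta+1)(1-\theta m_0)=6t^3+6t^2-2t+2>0.$$

So $\theta m<1$. Fix $\nu\in(\theta,1/m)$ and define $w$ by $w(1)=1$, $w(-1)=\nu$. In the rest of this proof, $C$ denotes constants depending only on $\beta$.

*Case 1: $s=s'=1$.* Here $g'=h$. By (2.9) and (2.7),

$$Q\ge\beta(h-g)^2,\qquad E=(\beta+3)|h-g|.$$

*Case 2: $s=1$, $s'=-1$.* Here $g'=h-2x'$ lies between $h$ and

$$h-2d=\Big(1-\frac4\beta\Big)h-\frac{2(\beta-1)}\beta(h-g).$$

The Cauchy–Schwarz inequality gives $g'^2\le m\big(h^2+\beta(h-g)^2\big)$. By (2.9),

$$Q\ge(1-\nu m)\big(h^2+\beta(h-g)^2\big).$$

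*Case 3: $s=s'=-1$.* Here $g'=h$, and (2.10) gives

$$Q\ge(\nu-\theta)g^2+(\theta^{-1}-\nu)h^2.$$

In these three cases $Q\ge0$, and $E\le C\sqrt Q$, using (2.7) and (2.8) in Cases 2 and 3. Since $|g'-g|\le E$, (2.6) follows.

*Case 4: $s=-1$, $s'=1$.* Write $x=-p$ and $x'=q$, so that $p,q\ge0$ and $d=p+q$. Put

$$h_0=\theta g-(1-\kappa)p=-\theta y-\kappa|x|\le\varepsilon .$$

Then $h=h_0-(1-\kappa)q$ and $g'=h_0+(1+\kappa)q$. Using $d^2\ge q^2$ in (2.10), we obtain

$$L+\theta g^2-g'^2\ge(\theta^{-1}-1)h_0^2-2\Big(\frac\beta{\beta-1}+1+\kappa\Big)h_0q+\kappa(1+\kappa)(\beta^2-2)q^2.$$

For $\beta\ge\sqrt2$ the last term is nonnegative, and $\frac\beta{\beta-1}+1+\kappa\le2+2\sqrt2<5$. Therefore

$$Q\ge(\nu-\theta)g^2+(\theta^{-1}-1)h_0^2 .$$

In particular, $|g|+|h_0|+p\le C\sqrt Q$. Moreover,

$$q\le(1+\kappa)q=(g'-g)+g-h_0.$$

Substituting these bounds in (2.8) proves (2.6). □

Apply Lemma 2.2 to each component of (2.3). Let $Q_k$ and $E_k$ be the sums of $Q$ and $E$ over the components at step $k$, and let $\varepsilon_k$ be the Euclidean norm of the vector formed by the numbers $\varepsilon$. Put

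$$\Phi_k=\frac\beta\alpha\|r^{(k)}\|^2+\sum_i w\big(\operatorname{sign}(x^{(k)}_i)\big)\big(g_i^{(k)}\big)^2,\qquad f_k=E_k+E_{k+1}.$$

From now on $C$ denotes positive constants depending only on $A,\alpha,\beta$.

**Lemma 2.3.** *Let $\mu(A)\ge1$ and $\beta\ge\sqrt2$. There is $K>0$, depending only on $A,\alpha,\beta$, such that $\Psi_k=(\sqrt{\Phi_k}+K\varepsilon_k)^2$ is nonincreasing. Moreover,*

$$\|d^{(k)}\|+\|r^{(k)}\|+\|g^{(k)}\|\le C\sqrt{\Psi_k}, \tag{2.11}$$

*and for all $j\ge0$ and $N\ge1$,*

$$\sum_{k=j}^{j+N-1}f_k\le C\Big(\sqrt{\Psi_j}+\sqrt{N(\Psi_j-\Psi_{j+N+1})}\Big). \tag{2.12}$$

*Proof.* We can write (2.1) as

$$(\Omega+\bar A(D_k))(z^{(k+1)}-z^{(k)})=2\begin{bmatrix}-r^{(k)}\\g^{(k)}\end{bmatrix}.$$

There are finitely many sign matrices, so Lemma 2.1 gives $\|d^{(k)}\|\le C\sqrt{\Phi_k}$. This proves (2.11).

By (2.5) and the definition of $Q_k$, there is $C_2>0$ such that

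$$\Phi_{k+1}+Q_k\le\Phi_k+10\varepsilon_k\|d^{(k)}\|\le\big(\sqrt{\Phi_k}+C_2\varepsilon_k\big)^2 .$$

Take $K=C_2/(1-\theta)$. Since $Q_k\ge0$ and $\varepsilon_{k+1}\le\theta\varepsilon_k$,

$$\Psi_{k+1}+Q_k\le\big(\sqrt{\Phi_{k+1}+Q_k}+K\varepsilon_{k+1}\big)^2\le\Psi_k. \tag{2.13}$$

Finally, sum (2.6) over components and steps. The terms $g'-g$ telescope, and the Cauchy–Schwarz inequality gives

$$\sum_{k=j}^{j+N}E_k\le C_0\mathbf 1^T\big(g^{(j+N+1)}-g^{(j)}\big)+C_1\Big(n(N+1)\sum_{k=j}^{j+N}Q_k\Big)^{1/2}.$$

Together with (2.11) and (2.13), this proves (2.12). □

When $\mu(A)=1$, the decrease of $\Psi_k$ does not directly control the step. We therefore compare (2.1) with a proximal point step for $F$.

**Lemma 2.4.** *Let $\mu(A)\ge1$ and $\beta\ge\sqrt2$. Define $\xi^{(k)}$ by*

$$F(x^{(k+1)})=-\frac{\alpha+\beta}2\big(d^{(k)}-\xi^{(k)}\big). \tag{2.14}$$

*Then $\|\xi^{(k)}\|\le Cf_k$ and $\Phi_{k+1}\le C\big(\|d^{(k)}-\xi^{(k)}\|^2+f_k^2\big)$.*

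*Proof.* The identity

$$\beta(d^{(k+1)}-d^{(k)})=(\beta d^{(k+1)}-2g^{(k+1)})-(\beta d^{(k)}-2g^{(k)})+2(g^{(k+1)}-g^{(k)})$$

gives $\|d^{(k+1)}-d^{(k)}\|\le Cf_k$. Put $\Delta^{(k)}=r^{(k+1)}-r^{(k)}$. Subtracting consecutive instances of (2.2) and of (2.4) gives, respectively,

$$\|\Delta^{(k+1)}+\Delta^{(k)}\|\le Cf_k,\qquad \|\Delta^{(k+1)}-\Delta^{(k)}\|\le Cf_k.$$

Hence $\|\Delta^{(k)}\|\le Cf_k$. By (2.2) and the definition of $E_k$,

$$\|2r^{(k+1)}+\alpha d^{(k)}\|=\|\Delta^{(k)}\|\le Cf_k,\qquad \|2g^{(k+1)}-\beta d^{(k)}\|\le Cf_k .$$

Both assertions follow, because $F(x^{(k+1)})=r^{(k+1)}-g^{(k+1)}$. □

We also use two known facts.

**Lemma 2.5.** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous.*

*(i)* [19] *If $F$ is piecewise affine and $X^*=F^{-1}(0)$ is nonempty, there are $\gamma,\gamma'>0$ such that $\operatorname{dist}(x,X^*)\le\gamma\|F(x)\|$ whenever $\|F(x)\|\le\gamma'$.*

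*(ii)* [20, Chapter 12] *If $F$ is monotone, it is maximal monotone and the closure of its range is convex.*

**Theorem 2.1.** *Let $\mu(A)\ge1$, $\alpha>0$ and $\beta\ge\sqrt2$, and start (2.1) from arbitrary $x^{(0)},y^{(0)}$.*

*(i) If the AVE (1.1) is solvable, then $(x^{(k)},y^{(k)})$ converges R-linearly to $(x^*,|x^*|)$ for some solution $x^*$.*

*(ii) If it is not solvable, then $\liminf_{k\to\infty}\|x^{(k)}\|/k>0$.*

*Proof.* (i) Fix $j$. Let $\bar x$ be a solution nearest to $x^{(j)}$, and put $\delta_j=\|x^{(j)}-\bar x\|$. Monotonicity and (2.14) give $(x^{(k+1)}-\bar x)^T(d^{(k)}-\xi^{(k)})\le0$. Consequently,

$$\|x^{(k+1)}-\bar x\|^2+\|d^{(k)}-\xi^{(k)}\|^2\le\|x^{(k)}-\bar x+\xi^{(k)}\|^2 .$$

For $k\ge j$, define $R_k\ge0$ by

$$R_k^2=\|x^{(k)}-\bar x\|^2+\sum_{l=j}^{k-1}\|d^{(l)}-\xi^{(l)}\|^2.$$

The preceding inequality implies $R_{k+1}\le R_k+\|\xi^{(k)}\|$. Therefore

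$$\sum_{k=j}^{j+N-1}\|d^{(k)}-\xi^{(k)}\|^2\le\Big(\delta_j+C\sum_{k=j}^{j+N-1}f_k\Big)^2. \tag{2.15}$$

Since $K\varepsilon_{k+1}\le\theta^{k+1-j}\sqrt{\Psi_j}$, we have $\Psi_{k+1}\le2\Phi_{k+1}+2\theta^{2(k+1-j)}\Psi_j$. Combining this with Lemma 2.4, (2.15) and (2.12), we find $C_3>0$, independent of $j$ and $N$, such that

$$N\Psi_{j+N+1}\le\sum_{k=j}^{j+N-1}\Psi_{k+1}\le C_3\big(\delta_j^2+\Psi_j+N(\Psi_j-\Psi_{j+N+1})\big).$$

Rearranging,

$$\Psi_{j+N+1}\le\frac{C_3}{1+C_3}\Psi_j+\frac{\delta_j^2+\Psi_j}N. \tag{2.16}$$

Let first $N\to\infty$ and then $j\to\infty$. The limit $\Psi_\infty$ of $\Psi_k$ satisfies $\Psi_\infty\le\frac{C_3}{1+C_3}\Psi_\infty$, so it is zero. In particular, $F(x^{(k)})\to0$.

By Lemma 2.5(i) and (2.11), $\delta_j^2\le C\gamma^2\Psi_j$ for all large $j$. Fixing a sufficiently large $N$ in (2.16), we obtain $\lambda<1$ with $\Psi_{j+N+1}\le\lambda\Psi_j$ for all large $j$. Thus $\Psi_k$ tends to zero geometrically, and by (2.11) so do $d^{(k)}$, $r^{(k)}$ and $g^{(k)}$. Hence $x^{(k)}$ converges R-linearly to a zero $x^*$ of $F$, and $y^{(k)}=|x^{(k)}|-g^{(k)}$ converges R-linearly to $|x^*|$.

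(ii) The range of $F$ is a finite union of polyhedra, so it is closed. By Lemma 2.5(ii) it is convex. Its element $v$ of least norm is nonzero and satisfies $v^TF(x)\ge\|v\|^2$ for every $x$. Summing (2.14) and using (2.12), we get

$$N\|v\|^2\le-\frac{\alpha+\beta}2\,v^T\big(x^{(N)}-x^{(0)}\big)+O(\sqrt N).$$

This proves (ii). □

The hypothesis $\mu(A)\ge1$ can be weakened to $\mu(PAP^{-1})\ge1$ for some positive diagonal matrix $P$. Indeed, $(Px^{(k)},Py^{(k)})$ is the iteration (2.1) for the data $(PAP^{-1},Pb)$. The method does not need to know $P$.

We now show that $\sqrt2$ cannot be lowered for any value of $\alpha$.

**Theorem 2.2.** *Let $0<\beta<\sqrt2$. For every sufficiently large odd $n$ and every $\alpha>0$, there are a circulant matrix $A\in\mathbb R^{n\times n}$ with $\mu(A)>1$ and a vector $b$ such that (2.1) has a cycle of length $n$. This cycle attracts a nonempty open set of initial vectors.*

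*Proof.* Since $\beta^2<2$, we can choose $\eta\in(0,1)$ with $\beta\eta<1$ such that, for all large $n$,

$$2(1-\beta\eta)\Big(\frac1{1+\eta}-\frac1{n\eta}\Big)>\beta^2. \tag{2.17}$$

Fix such an odd $n\ge3$, and index coordinates by $0,\ldots,n-1$ modulo $n$. Let $\mathbf e$ be the unit vector with index $0$, and let $Z$ be the cyclic shift $(Zu)_j=u_{j+1}$. Since $n$ is odd, the matrix

$$T=(Z+I)^{-1}(Z-I)$$

exists. It is a real skew-symmetric circulant with eigenvalues $\mathrm i\tan(\pi j/n)$, $0\le j<n$. Its kernel is spanned by $\mathbf 1$.

*Step 1: a vector with one negative component.* Let $c=(\eta I+T)^{-1}\mathbf e$. Then $\mathbf 1^Tc=1/\eta$, and multiplying $(\eta I+T)c=\mathbf e$ by $Z+I$ gives

$$(1+\eta)c_{j+1}-(1-\eta)c_j=\begin{cases}1,&j=0\text{ or }j=n-1,\\0,&\text{otherwise}.\end{cases}$$

With $q=(1-\eta)/(1+\eta)$, it follows that

$$c_0=\frac{1+q^{n-1}}{(1+\eta)(1-q^n)}>\frac1{1+\eta},\qquad c_1>c_2>\cdots>c_{n-1}>0.$$

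Put $\sigma_j=\sum_{l=0}^{j-1}\big(c_l-\frac1{n\eta}\big)$ for $0\le j\le n$. Then $\sigma_0=\sigma_n=0$, and (2.17) gives $2(1-\beta\eta)\sigma_1>\beta^2$. The sequence $\sigma_1,\ldots,\sigma_n$ is concave, so $\sigma_j\ge\sigma_1/(n-1)>0$ for $1\le j<n$.

Choose $0<\tau<\sigma_1/(n-1)$ so small that $a=\sigma_1-2\tau$ satisfies

$$2a(1-\beta\eta)>\beta^2, \tag{2.18}$$

and put $u_j=\sigma_j-\tau$. Then $u_0<0$, all other components of $u$ are positive, and $u_0+u_1=a$. Also $(Z-I)u=c-\mathbf 1/(n\eta)$. Hence

$$D(u)(Z+I)u=(Z+I)u-2a\mathbf e,\qquad (\eta I+T)(Z-I)u=\mathbf e-\frac1n\mathbf 1. \tag{2.19}$$

*Step 2: the equation.* Define

$$G=(I+\beta T)^{-1}\big(I-2a\eta T-2aT^2\big),\qquad A=G-\alpha T+\frac1n\mathbf 1\mathbf 1^T,\qquad b=\frac{\mathbf 1^Tu+a}n\,\mathbf 1. \tag{2.20}$$

The matrix $A$ is circulant, hence normal, so $\mu(A)$ is the least real part of its eigenvalues. Its eigenvalue on $\mathbf 1$ is $2$. On an eigenvector of $T$ with eigenvalue $\mathrm it\ne0$, its eigenvalue has real part

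$$\operatorname{Re}\frac{1+2at^2-2\mathrm ia\eta t}{1+\mathrm i\beta t}=1+\frac{\big(2a(1-\beta\eta)-\beta^2\big)t^2}{1+\beta^2t^2}. \tag{2.21}$$

By (2.18), $\mu(A)>1$.

*Step 3: the cycle.* Put $v=Gu-\frac an\mathbf 1$. Then $Au-v-b=-\alpha Tu$, so

$$(Z+I)(Au-v-b)=-\alpha(Z-I)u.$$

By (2.19),

$$\begin{aligned}(\beta+1)Zv-(\beta-1)v&=(Z+I)(I+\beta T)v\\&=(Z+I)u-2a\Big(\mathbf e-\frac1n\mathbf 1\Big)-\frac{2a}n\mathbf 1\\&=D(u)(Z+I)u.\end{aligned}$$

Since $AZ=ZA$ and $Zb=b$, these are (2.2) and (2.3) for a step from $(u,v)$ to $(Zu,Zv)$. Moreover, $D(Zx)=ZD(x)Z^{-1}$, so the iteration commutes with $Z$. Thus $(Z^ku,Z^kv)$ is an orbit. Its least period is $n$, because the single negative component of $Z^ku$ visits every position.

*Step 4: attraction.* No component of $Z^ku$ vanishes. The sign matrix is therefore constant on $\|\cdot\|_\Omega$-balls of some common positive radius around the points of the cycle. Within such a ball, one step multiplies the difference from the cycle by $M(D(Z^ku))$. By Lemma 2.1, the iterates remain in these balls and approach the cycle geometrically. □

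Together, the two theorems answer the question of Section 1.

**Corollary 2.1.** *For fixed $\alpha,\beta>0$, the following statements are equivalent, where (b) and (c) range over all dimensions.*

*(a) $\beta\ge\sqrt2$.*

*(b) The iteration (2.1) converges from every initial vector for every solvable AVE with $\mu(A)\ge1$.*

*(c) The iteration (2.1) converges from every initial vector for every AVE with $\mu(A)>1$.*

*In particular, the classical shift $\beta=\alpha$ has these properties exactly when $\alpha\ge\sqrt2$, and the special shift $\beta=1$ has them for no $\alpha$.*

For comparison, the Newton result of [6] requires $\sigma_{\min}(A)>3$, whereas Theorem 2.1 covers the whole monotone class, including singular $A-I$. On that class, [3] proves an $O(k^{-1/2})$ best-iterate residual bound for its method, and a linear rate when $\mu(A)>1$. The method of [4] also converges linearly on solvable monotone problems, but its exact form is a continuous iteration with a fixed coefficient matrix. We make no claim that (2.1) is faster than these methods.

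It remains to ask what can be guaranteed for $\beta=1$.

**Theorem 2.3.** *Let $\beta=1$ and $\alpha>0$. Suppose that either*

*(i) $\mu(A)>6/5$, or*

*(ii) $A$ is symmetric and $\mu(A)>\max\{1,2-\alpha\}$.*

*Then (2.1) converges from every initial vector to $(x^*,|x^*|)$, where $x^*$ is the unique solution of the AVE (1.1).*

*Proof.* We use the scalar notation of Lemma 2.2, now with $\theta=0$ and $\kappa=1/2$. Then $y'-y=g+sd/2$. If $s'=s$, then $g'=sd/2$. If $s'=-s\ne0$, then $g'=(3|x'|-|x|)/2$. In all cases, including zero signs,

$$|g'|\le\tfrac32|d|,\qquad g'\le\tfrac32|x'|. \tag{2.22}$$

It suffices to prove $d^{(k)}\to0$. Indeed, this gives $g^{(k)}\to0$ and $y^{(k+1)}-y^{(k)}\to0$. Then (2.2) and (2.4) give $r^{(k)}\to0$, and strong monotonicity gives

$$(\mu(A)-1)\|x^{(k)}-x^*\|\le\|F(x^{(k)})\|\to0.$$

(i) Let $w$ now be affine with $w(1)=3/4$ and $w(-1)=4/25$. We claim that, if $g\le\frac32|x|$, then

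$$W:=d(d-y'+y)+\tfrac15d^2+w(s)g^2\ge w(s')g'^2. \tag{2.23}$$

As in Lemma 2.2, it suffices to treat $s,s'\in\{-1,1\}$. For $s=1$,

$$W=\tfrac7{10}d^2-dg+\tfrac34g^2\ge\tfrac{11}{30}d^2,$$

while $w(s')g'^2\le\max\{\frac3{16},\frac9{25}\}d^2\le\frac{11}{30}d^2$. For $s=-1$,

$$W=\tfrac{17}{10}d^2-dg+\tfrac4{25}g^2\ge\tfrac{11}{80}d^2.$$

This settles $s'=-1$, where $w(s')g'^2=d^2/25$.

For $s=-1$ and $s'=1$, write $x=-p$ and $x'=q$. The function $W$ is nonincreasing in $g$ for $g\le\frac{25}8(p+q)$. We may therefore replace $g$ by $\frac32p$, obtaining

$$W-\tfrac3{16}(3q-p)^2\ge\tfrac{149}{400}p^2+\tfrac{121}{40}pq+\tfrac1{80}q^2\ge0.$$

This proves (2.23). By (2.22), its hypothesis holds at every step $k\ge1$. Form $\Phi_k$ with the present $w$. Then (2.5) gives

$$\Phi_k-\Phi_{k+1}\ge\big(\mu(A)-\tfrac65\big)\|d^{(k)}\|^2\qquad(k\ge1),$$

so $d^{(k)}\to0$.

(ii) We use the potential of [21],

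$$\phi(x)=\tfrac12x^TAx-\tfrac12x^T|x|-b^Tx,$$

which is bounded below because $\mu(A)>1$. Expanding $\phi$ and using (2.3), we obtain

$$\phi(x^{(k+1)})-\phi(x^{(k)})=(d^{(k)})^Tr^{(k+1)}-\tfrac12(d^{(k)})^TAd^{(k)}+\tfrac12(x^{(k+1)})^T(D_k-D_{k+1})x^{(k+1)}.$$

If the sign of component $i$ changes, then $|x_i^{(k+1)}|\le|d_i^{(k)}|$. So the last term is at most $\|d^{(k)}\|^2$. By (2.2),

$$(d^{(k)})^Tr^{(k+1)}=\frac{\|r^{(k)}\|^2-\|r^{(k+1)}\|^2}{2\alpha}-\frac\alpha2\|d^{(k)}\|^2.$$

Hence $\phi(x^{(k)})+\|r^{(k)}\|^2/(2\alpha)$ decreases at each step by at least $\frac12(\alpha+\mu(A)-2)\|d^{(k)}\|^2$. Again $d^{(k)}\to0$. □

## 3. Examples

The statements in this section follow from the formulas and theorems above. They do not rely on numerical experiments.

**Example 1.** Take $\beta=1$, $\eta=1/6$ and $n=25$ in the proof of Theorem 2.2. The left side of (2.17) equals $36/35$, so that condition holds. Here

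$$\sigma_1=\frac67\cdot\frac{1+(5/7)^{24}}{1-(5/7)^{25}}-\frac6{25}\in(0.617,\,0.62).$$

We may take $a=61/100$, since then $0<\tau<0.005<\sigma_1/24$ and $2a(1-\eta)=61/60$. With $T=Z-Z^2+Z^3-\cdots-Z^{24}$, formula (2.20) becomes

$$A=\frac12(I+Z^T)\Big(I-\frac{61}{300}T-\frac{61}{50}T^2\Big)-\alpha T+\frac1{25}\mathbf 1\mathbf 1^T,$$

and (2.21) gives

$$\mu(A)=1+\frac1{60}\sin^2\frac\pi{25}.$$

For every $\alpha>0$, the special SS method with this $A$ and the vector $b$ of (2.20) has an attracting cycle of length 25. Raising $\beta$ from $1$ to $\sqrt2$ makes the iteration globally convergent on the same problem.

This matrix satisfies the hypotheses of [10, Theorem 2.3]. Indeed, $\sigma_{\min}(A)>1$, $\|(\alpha I+A)^{-1}\|<1$, and $\operatorname{Re}(\zeta^HA\zeta)>1\ge\zeta^HD\zeta$ for every complex unit vector $\zeta$ and every sign matrix $D$. The spectral radius bound of that theorem holds here by Lemma 2.1. It does not imply global convergence when the sign matrix is $D(x^{(k)})$.

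**Example 2.** The experiments in [10] use $\operatorname{tridiag}(-1,4,-1)$ and the five-point discrete Laplacian plus $4I$ or plus $I$. The first two matrices have $\mu(A)>2$, so Theorem 2.3(i) gives global convergence of the special SS method for every $\alpha>0$. The third is symmetric with $\mu(A)>1$, but $\mu(A)\to1$ as the grid grows. For this matrix, on every grid, Theorem 2.3(ii) covers $\beta=1$ with $\alpha\ge1$, and Theorem 2.1 covers $\beta\ge\sqrt2$ with every $\alpha>0$.

## 4. Conclusions

We have determined the exact parameter region in which the shift splitting iteration (2.1) converges globally on all solvable monotone AVEs: it is $\alpha>0$, $\beta\ge\sqrt2$. In this region the convergence is R-linear. For every other pair of positive shifts, a strongly monotone problem has an attracting cycle, although all its fixed-sign iteration matrices are contractions in a common norm.

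For the special shift $\beta=1$, the conditions in Theorem 2.3 are sufficient, and we do not claim that they are sharp. In particular, we have not decided whether that method can cycle for a symmetric matrix with $1<\mu(A)\le\min\{6/5,\,2-\alpha\}$.

## References

1. O. L. Mangasarian, R. R. Meyer, *Absolute value equations*, Linear Algebra Appl., **419** (2006), 359–367.
2. M. Hladík, H. Moosaei, F. Hashemi, et al., *An overview of absolute value equations: From theory to solution methods and challenges*, Comput. Optim. Appl., **93** (2026), 435–488.
3. H. Wang, Y. Xia, *A line-search-free coordinate proximal predictor-corrector method for monotone absolute value equations*, arXiv:2608.24346.
4. C. Chen, D. Yu, D. Han, *Exact and inexact Douglas–Rachford splitting methods for solving large-scale sparse absolute value equations*, IMA J. Numer. Anal., **43** (2023), 1036–1060.
5. O. L. Mangasarian, *A generalized Newton method for absolute value equations*, Optim. Lett., **3** (2009), 101–108.
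6. J. Y. Bello Cruz, O. P. Ferreira, L. F. Prudente, *On the global convergence of the inexact semi-smooth Newton method for absolute value equation*, Comput. Optim. Appl., **65** (2016), 93–108.
7. C. H. Guo, *Comments on finite termination of the generalized Newton method for absolute value equations*, arXiv:2401.12407.
8. A. Griewank, J. U. Bernt, M. Radons, et al., *Solving piecewise linear systems in abs-normal form*, Linear Algebra Appl., **471** (2015), 500–530.
9. Y. F. Ke, C. F. Ma, *SOR-like iteration method for solving absolute value equations*, Appl. Math. Comput., **311** (2017), 195–202.
10. S. L. Wu, C. X. Li, *A special shift splitting iteration method for absolute value equation*, AIMS Math., **5** (2020), 5171–5183.
11. Z. Z. Bai, J. F. Yin, Y. F. Su, *A shift-splitting preconditioner for non-Hermitian positive definite matrices*, J. Comput. Math., **24** (2006), 539–552.
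12. C. X. Li, S. L. Wu, *A shift splitting iteration method for generalized absolute value equations*, Comput. Methods Appl. Math., **21** (2021), 863–872.
13. X. Li, X. X. Yin, *A new modified Newton-type iteration method for solving generalized absolute value equations*, arXiv:2103.09452.
14. C. Chen, C. Ma, *A generalized shift-splitting preconditioner for saddle point problems*, Appl. Math. Lett., **43** (2015), 49–55.
15. D. K. Salkuyeh, M. Masoudi, D. Hezari, *On the generalized shift-splitting preconditioner for saddle point problems*, Appl. Math. Lett., **48** (2015), 55–61.
16. L. Lessard, B. Recht, A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., **26** (2016), 57–95.
17. R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., **14** (1976), 877–898.
18. B. Goujaud, A. Taylor, A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.
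19. S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., **14** (1981), 206–214.
20. R. T. Rockafellar, R. J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.
21. M. A. Noor, J. Iqbal, K. I. Noor, et al., *On an iterative method for solving absolute value equations*, Optim. Lett., **6** (2012), 1027–1033.
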